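# Order-optimal areal designs for spatial regression with PDE penalization under a maximum principle

Claude

*Autonomous unpublished manuscript*

## Abstract

We study where to collect areal data in order to estimate a spatial field that approximately satisfies a known linear partial differential equation. Each datum is the mean of the field on a subdomain, and its error variance is inversely proportional to the measure of the subdomain. We assume that the operator has a compact inverse and that both the operator and its adjoint satisfy the maximum principle. We prove that, for every $\beta\in(0,1]$, the means on at most $(1+\beta)N+2$ disjoint measurable subdomains attain the minimax $L^2$ risk of the best $N$ linear measurements in white noise, up to a factor depending only on $\beta$. The factor is independent of the dimension, the domain, the contrast and anisotropy of the diffusion, and the strength of the transport. The risk is attained by a weighted least square estimator with PDE penalization. The subdomains depend on the operator and on the signal-to-noise ratio, and their shape is not controlled. An example shows that the condition on the adjoint cannot be replaced by coercivity. For self-adjoint operators the result extends to time-periodic fields observed on fixed subdomains.

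## 1 Introduction

In this work we consider the design problem for Spatial Regression with PDE penalization (SR-PDE). In the form developed by Azzimonti [3], this method estimates a field $f_0$ by balancing the fit to the data against the misfit $\|Lf-u\|^2$ of a diffusion-transport-reaction equation. In the motivating application $f_0$ is the blood velocity on an artery section, and the data are mean velocities on a few echo-doppler beams. The acquisition time limits the number of beams, and a smaller beam gives a noisier mean. The beams of [3] form a cross, chosen for clinical convenience. Two questions are left open: how many subdomains does a given operator require, and how much is lost by observing only means on disjoint sets?

A benchmark is given by the singular values $s_1\le s_2\le\dots$ of $L$. An ideal instrument would measure the coefficients of $f_0$ along the first $N$ singular functions. With noise level $\sigma$ and misfit at most $\rho$, its risk would be at most

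$$\sigma^2N+\rho^2/s_{N+1}^2 . \tag{1.1}$$

Areal data are much more constrained. Singular functions change sign and overlap, while subdomains must share the available measure. Imitating $N$ singular functions by $N$ interlaced sets, each with an equal share of the measure, costs in general a factor $N$ in the variance. Similar positivity and budget constraints are known to be costly in photon-limited compressed sensing [13].

We prove that little more than $N$ disjoint subdomains nevertheless attain (1.1) up to a numerical factor, whenever $L$ has a compact inverse and $L$ and $L^*$ satisfy the maximum principle. Discontinuous diffusion tensors and irregular domains, which the pointwise theory of [3] excludes, are allowed.

Earlier results are of three kinds.

- For pointwise data, the consistency of SR-PDE is studied in [2], and minimax rates for regression under an approximate physical law are obtained in [8, 14]. These works do not address the choice of subdomains.
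- Local means are used in numerical homogenization [10, 11]. Cells of diameter $h$ give an error of order $\rho h^2/\lambda_{\min}(\mathbf K)$, where $\mathbf K$ is the diffusion tensor. This bound can exceed $\rho/s_{N+1}$ by an arbitrarily large factor. Estimates robust to the contrast are obtained in [12] under structural conditions on the coefficient.
- The closest universal statement is that of Dolbeault, Krieg and Ullrich [7]. In a reproducing kernel Hilbert space of finite trace, $CN$ noiseless point values attain the squared error $N^{-1}\sum_{j>N}s_j^{-2}$. This series diverges for second order elliptic operators in dimension $d\ge4$.

Our result treats noisy areal data, requires no summability, and attains $s_{N+1}^{-2}$ itself.

The proof borrows several ideas. The barrier method is due to Batson, Spielman and Srivastava [6], and the use of extra coordinates to bound its weights is from [5]. We also use the local-to-global correlation argument of [4], the clustering of a spectral embedding by directions as in [9], and a determinant count familiar from linear bandits [1]. The new ingredients are Lemma 1, which uses the maximum principle to find a set that is informative relative to the measure it occupies, and a barrier construction that keeps track of this measure.

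Section 2 describes the model and states the main result. Section 3 constructs the subdomains. Section 4 derives the risk bounds and examines the assumption. Section 5 treats time-dependent data, and Section 6 lists limitations and open questions.

## 2 Model for areal data and design problem

Let $\Omega\subset\mathbb R^d$ be open, with $d\ge1$, and let $\mu$ be a finite Borel measure on $\Omega$ without atoms. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of the real space $L^2(\mu)$, and $\bar f(D)=\mu(D)^{-1}\int_Df\,d\mu$. The letter $C$ denotes numerical constants.

**Assumption 1.** *The operator $L:V\subset L^2(\mu)\to L^2(\mu)$ is closed and densely defined, and has a compact inverse. For every $\alpha>0$, the bounded operator $R_\alpha=\alpha(\alpha+L)^{-1}$ exists, preserves nonnegativity, and satisfies $R_\alpha1\le1$ and $R_\alpha^*1\le1$.*

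The main example, with $\mu$ the Lebesgue measure, is

$$Lf=-\operatorname{div}(\mathbf K\nabla f)+\mathbf b\cdot\nabla f+cf,\qquad c\ge0,\quad c\ge\operatorname{div}\mathbf b, \tag{2.1}$$

with homogeneous Dirichlet conditions on any bounded open set. Here $\mathbf K$ is bounded, measurable and uniformly elliptic, $\mathbf b$ is Lipschitz and $c$ is bounded. Incompressible transport of any intensity is included. The inverse is compact by coercivity and Rellich's theorem. The other conditions follow by testing the resolvent equations of $L$ and $L^*$ with $f_-$ and $(f-1)_+$. On Lipschitz domains the same argument covers mixed conditions, provided that a Poincaré inequality holds and that $\mathbf b\cdot\boldsymbol\nu$ and the Robin coefficient are nonnegative outside the Dirichlet boundary.

We denote by $0<s_1^2\le s_2^2\le\dots$ the eigenvalues of $L^*L$ and by $\varphi_1,\varphi_2,\dots$ corresponding orthonormal eigenfunctions.

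### 2.1 Estimation problem

Let $D_1,\dots,D_M$ be disjoint measurable sets of positive measure, called subdomains. As in [3, Section 1.3], we observe

$$\bar z_i=\bar f_0(D_i)+\eta_i,\qquad i=1,\dots,M, \tag{2.2}$$

where $f_0\in V$ and the errors are uncorrelated, with zero mean and variance $\sigma^2/\mu(D_i)$. The forcing term $u\in L^2(\mu)$ is known.

**Problem 1.** *Given weights $w_i>0$ and $\lambda>0$, find the minimizer $\hat f\in V$ of*

$$J(f)=\sum_{i=1}^Mw_i\big(\bar f(D_i)-\bar z_i\big)^2+\lambda\|Lf-u\|^2 .$$

The functional of [3] has $w_i=\mu(D_i)$. Here the weights are part of the design. The minimizer exists and is unique, because

$$q(f)=\sum_iw_i\bar f(D_i)^2+\lambda\|Lf\|^2$$

is the square of a Hilbert norm on $V$, equivalent to $\|Lf\|$.

### 2.2 Solution to the design problem

**Theorem 1.** *Let Assumption 1 hold, and let $N\ge1$ and $\beta\in(0,1]$. There exist $M\le(1+\beta)N+2$ disjoint subdomains and positive weights, depending only on $L,\mu,N,\beta$, such that the solution of Problem 1 with $\lambda=s_{N+1}^{-2}$ satisfies*

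$$\mathbb E\|\hat f-f_0\|^2\le C\beta^{-8}\left(\sigma^2N+\frac{\|Lf_0-u\|^2}{s_{N+1}^2}\right)$$

*for all $f_0\in V$, $u\in L^2(\mu)$ and $\sigma\ge0$. The constant $C$ is numerical.*

We compare this design with arbitrary *linear measurements*

$$y_j=\langle f_0,\psi_j\rangle+\sigma\xi_j,\qquad j=1,\dots,N, \tag{2.3}$$

where the $\psi_j$ are fixed orthonormal functions and the $\xi_j$ are independent standard Gaussians. Any $N$ linearly independent functionals of the field observed in white noise reduce to this form. Areal data with independent Gaussian errors are the special case $\psi_j=\mu(D_j)^{-1/2}\mathbb I_{D_j}$.

For $\rho>0$ define

$$\mathcal F_\rho=\{f\in V:\|Lf-u\|\le\rho\},\qquad r_N=\min_{0\le k\le N}\left(\sigma^2k+\frac{\rho^2}{s_{k+1}^2}\right),$$

and let $c_1=\mathbb P(\xi_1>1)$. The next bound is of a standard type; see [14] for a version with pointwise data.

**Proposition 1.** *Every estimator $\tilde f$ based on $N$ linear measurements satisfies $\sup_{f_0\in\mathcal F_\rho}\mathbb E\|\tilde f-f_0\|^2\ge c_1r_N/3$.*

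**Corollary 1.** *Under Assumption 1, for all $N\ge1$, $\sigma\ge0$, $\rho>0$ and $\beta\in(0,1]$, there is a design with at most $(1+\beta)N+2$ disjoint subdomains whose SR-PDE estimator has maximal risk on $\mathcal F_\rho$ at most $C\beta^{-8}$ times that of any estimator based on any $N$ linear measurements.*

*Proof.* Apply Theorem 1 with the index $k$ that attains $r_N$, and use Proposition 1. If $k=0$, take no subdomains, so that $\hat f=L^{-1}u$. □

## 3 Construction of the subdomains

Assumption 1 is unchanged when $L$ is multiplied by a positive number. Throughout this section we therefore take $s_{N+1}=1$. Let $P$ be the orthogonal projection on $V_N=\operatorname{span}\{\varphi_1,\dots,\varphi_N\}$, and set $Q=I-P$ and $R=(I+L)^{-1}$. Then

$$\|Qf\|\le\|Lf\|,\qquad f\in V. \tag{3.1}$$

Operators act coordinatewise on functions with values in a separable Hilbert space.

Since $R$ preserves nonnegativity, there is a positive measure $\pi$ on $\Omega\times\Omega$ with $\langle f_1,Rf_2\rangle=\int f_1(x)f_2(y)\,d\pi$. Its marginals $(R1)\mu$ and $(R^*1)\mu$ are bounded by $\mu$. Hence $\|R\|\le1$, and

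$$\mathcal E(F):=\langle F,(I-R)F\rangle=\frac12\int|F(x)-F(y)|^2d\pi+\int|F|^2\Big(1-\frac{R1+R^*1}2\Big)d\mu \tag{3.2}$$

is a sum of two nonnegative terms.

In the same way $\|R_\alpha\|\le1$ for all $\alpha$. Letting $\alpha\to\infty$ in $\|(\alpha+L)f\|^2\ge\alpha^2\|f\|^2$ gives $\langle Lf,f\rangle\ge0$. For any square integrable $\Phi$ we deduce that $\|\Phi\|^2\ge\|R\Phi\|^2+\|LR\Phi\|^2$. By (3.1),

$$\|PR\Phi\|^2\ge2\|R\Phi\|^2-\|\Phi\|^2 . \tag{3.3}$$

### 3.1 Existence of an informative set

We fix $\delta=10^{-5}$ and $C_0=10^4$. In the next lemma $g(E)$ measures the information that the mean on $E$ carries about a field $F$, and $p(E)$ is a price for occupying $E$.

**Lemma 1.** *Let $F:\Omega\to\mathbb R^N$ and a measurable set $\Omega_0\subset\Omega$ satisfy*

$$\|F\|=1,\qquad\mathcal E(F)\le\delta,\qquad\int_{\Omega\setminus\Omega_0}|F|^2d\mu\le\delta .$$

*Define $g(E)=\mu(E)|\bar F(E)|^2$. For every probability measure $p$ on $\Omega$ there is a set $E\subset\Omega_0$ with $g(E)>0$ and*

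$$g(E)+p(E)\le C_0N\,g(E)^2. \tag{3.4}$$

*Proof.* **Step 1: a nonlinear transform of $F$ still has small energy.** For $z\in\mathbb R^N\setminus\{0\}$ define

$$\Psi(z)=(z/|z|)^{\otimes3}\otimes\mathbb I_{[\,|z|^2,\,2|z|^2\,]}\in(\mathbb R^N)^{\otimes3}\otimes L^2(\mathbb R),$$

and set $\Psi(0)=0$. Then $|\Psi(z)|=|z|$. If $|z|\ge|z'|>0$, we have $|z'|\,\big|z/|z|-z'/|z'|\big|\le|z-z'|$, and therefore

$$|\Psi(z)-\Psi(z')|^2\le6(|z|^2-|z'|^2)+18|z-z'|^2\le24\,|z-z'|\,(|z|+|z'|).$$

The final bound also holds for $z'=0$. By (3.2) and the Cauchy-Schwarz inequality,

$$\mathcal E(\Psi\circ F)\le24\sqrt{2\delta}+\delta\le35\sqrt\delta .$$

Thus $\|R(\Psi\circ F)\|\ge1-35\sqrt\delta$. The function $\Phi=\mathbb I_{\Omega_0}\,\Psi\circ F$ then satisfies $\|\Phi\|\le1$ and $\|R\Phi\|^2\ge(1-36\sqrt\delta)^2\ge3/4$. By (3.3), $\|PR\Phi\|^2\ge1/2$.

**Step 2: many pairs of points are correlated.** Let $\mathcal T$ be the integral operator whose kernel is the inner product of $\Phi(x)$ and $\Phi(y)$. The operator $R^*PR$ has rank at most $N$ and norm at most one, so

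$$\tfrac12\le\|PR\Phi\|^2=\operatorname{tr}(R^*PR\,\mathcal T)\le\sqrt N\,\|\mathcal T\|_{HS}.$$

Let $\nu=|F|^2\mu$ and $Z_1=\Omega_0\cap\{F\ne0\}$. Write $\cos(x,y)$ for the cosine of the angle between $F(x)$ and $F(y)$. For $0<r\le1$ consider the symmetric relation

$$\mathcal R_r=\Big\{(x,y)\in Z_1\times Z_1:\ |\cos(x,y)|\ge r,\ \ \tfrac12\le|F(x)|^2/|F(y)|^2\le2\Big\}.$$

The kernel of $\mathcal T$ vanishes unless $x,y\in Z_1$ and the condition on the moduli holds. Its absolute value is at most $|F(x)||F(y)||\cos(x,y)|^3$. Hence

$$\frac1{4N}\le\|\mathcal T\|_{HS}^2\le\int_0^16r^5\,(\nu\otimes\nu)(\mathcal R_r)\,dr .$$

Since $\int_0^16r\,dr=3$, we can fix $r$ such that

$$r^4(\nu\otimes\nu)(\mathcal R_r)\ge\frac1{12N}. \tag{3.5}$$

**Step 3: extraction of disjoint sets.** Given $Z_j$, let $m_j$ be the supremum over $x\in Z_j$ of $\nu\{y\in Z_j:(x,y)\in\mathcal R_r\}$. Stop if $m_j=0$. Otherwise choose $x_j\in Z_j$ such that the set $H_j=\{y\in Z_j:(x_j,y)\in\mathcal R_r\}$ has $\nu(H_j)\ge m_j/2$, and put $Z_{j+1}=Z_j\setminus H_j$.

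The related pairs removed at step $j$ have measure at most $2m_j\nu(H_j)\le4\nu(H_j)^2$. Those remaining in $Z_j\times Z_j$ have measure at most $m_j$, which tends to zero because the $H_j$ are disjoint. Therefore

$$(\nu\otimes\nu)(\mathcal R_r)\le4\sum_j\nu(H_j)^2. \tag{3.6}$$

Split $H_j$ according to the sign of $\cos(x_j,\cdot)$, and let $E_j$ be a part with $\nu(E_j)\ge\nu(H_j)/2$. Projecting $F$ on the direction of $F(x_j)$ gives

$$g(E_j)\ge\frac{r^2}2|F(x_j)|^2\mu(E_j)\ge\frac{r^2}4\nu(E_j)\ge\frac{r^2}8\nu(H_j)>0 .$$

By (3.5) and (3.6), $\sum_jg(E_j)^2\ge1/(3072N)$. On the other hand $g(E_j)\le\nu(E_j)$, so $\sum_j\big(g(E_j)+p(E_j)\big)\le2$. At least one $E_j$ therefore satisfies (3.4). □

### 3.2 A design with bounded occupation

For a set $E$ let $v_E=\mu(E)^{-1/2}\mathbb I_E$, so that $\langle v_E,f\rangle^2=\mu(E)\bar f(E)^2$. We first construct overlapping sets. A set used with weight $t$ will later receive only a fraction $t^2$ of its measure.

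**Proposition 2.** *There exist $M_0\le51C_0N$ sets $E_i$ and numbers $t_i\in(0,1]$ such that $\sum_it_i^2\,\mathbb I_{E_i}\le1$ and*

$$\|f\|^2\le C\Big(\|Lf\|^2+\sum_it_i\langle v_{E_i},f\rangle^2\Big),\qquad f\in V. \tag{3.7}$$

*Proof.* Let $\varepsilon=\delta^2/2$. We insert the sets one at a time, while moving two real levels $\ell$ and $\bar\ell$. For the sets inserted so far, define

$$W=\sum_it_i\,v_{E_i}\otimes v_{E_i},\qquad a=\sum_it_i^2\,\mathbb I_{E_i},\qquad A=L^*L+W-\ell P .$$

On $V_N$ define

$$B=PA^{-1}P,\qquad U=(\bar\ell I-PaP)^{-1},$$

where $a$ acts by multiplication. We maintain the conditions

$$A>0,\qquad\operatorname{tr}B\le N/\varepsilon,\qquad U>0,\qquad\operatorname{tr}U\le N/\varepsilon,\qquad a\le1. \tag{3.8}$$

They hold at the start, with no sets, $\ell=-\varepsilon$ and $\bar\ell=\varepsilon$. The initial operator $A_0=L^*L+\varepsilon P$ satisfies $A_0\ge\varepsilon I$.

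Raising $\ell$ by $\tau<1/\|B\|$ keeps $A$ positive definite and replaces $B$ by $B(I-\tau B)^{-1}$. The trace of this matrix increases continuously to infinity as $\tau\uparrow1/\|B\|$. The procedure is the following. Raise $\ell$ until either $\ell=\varepsilon$ or $\operatorname{tr}B=N/\varepsilon$. In the first case stop. In the second case insert a set as described below, raise $\bar\ell$ by

$$\bar\tau=\frac{\varepsilon^2}{2C_0N},$$

and repeat. During the first $60C_0N$ insertions we have $\bar\ell\le\varepsilon+30\varepsilon^2\le2\varepsilon$. We shall see that the procedure stops before this number is reached.

**Step 1: choice of the new set.** Suppose that $\operatorname{tr}B=N/\varepsilon$ and $\ell<\varepsilon$. Let

$$F=S^{-1}\big(A^{-1}\varphi_1,\dots,A^{-1}\varphi_N\big),$$

with $S>0$ chosen so that $\|F\|=1$. Then $S^2\ge\operatorname{tr}B^2\ge(\operatorname{tr}B)^2/N=\operatorname{tr}B/\varepsilon$. Since $L^*L\le A+\ell P$,

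$$S^2\|LF\|^2\le\operatorname{tr}B+\ell\operatorname{tr}B^2\le2\varepsilon S^2 .$$

Hence $\mathcal E(F)=\langle F,RLF\rangle\le\delta$, and $\|QF\|^2\le2\varepsilon$ by (3.1). Let $\Omega_0=\{a\le1/2\}$. As $PaP\le2\varepsilon I$,

$$\int_{\Omega\setminus\Omega_0}|F|^2d\mu\le4\int a|PF|^2d\mu+2\|QF\|^2\le12\varepsilon\le\delta .$$

Apply Lemma 1 with the probability measure

$$p(E)=\frac12\left(\frac{\operatorname{tr}(UP\mathbb I_EP)}{\operatorname{tr}U}+\frac{\operatorname{tr}(U^2P\mathbb I_EP)}{\operatorname{tr}U^2}\right).$$

Insert the resulting set $E$ with weight $t=\varepsilon/(4C_0Ng(E))$. By (3.4),

$$t\le\frac\varepsilon4,\qquad t^2p(E)\le\frac{\varepsilon^2}{16C_0N}=\frac{\bar\tau}8 . \tag{3.9}$$

**Step 2: the conditions (3.8) are preserved.** The insertion increases $A$ and decreases $B$. It keeps $a\le1$, because $E\subset\Omega_0$ and $t^2\le1/2$. It remains to consider $U$. Let $X=t^2P\mathbb I_EP$. By (3.9),

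$$\operatorname{tr}(UX)\le\frac{\bar\tau}4\operatorname{tr}U\le\frac12,\qquad\operatorname{tr}(U^2X)\le\frac{\bar\tau}4\operatorname{tr}U^2 .$$

The first bound gives $\|U^{1/2}XU^{1/2}\|\le1/2$. Thus $U_1=(U^{-1}-X)^{-1}$ satisfies $U\le U_1\le U+2UXU\le2U$. The second bound then gives

$$\operatorname{tr}U_1\le\operatorname{tr}U+\frac{\bar\tau}2\operatorname{tr}U^2 .$$

Raising $\bar\ell$ replaces $U_1$ by $U_1(I+\bar\tau U_1)^{-1}$. Since $\bar\tau\|U_1\|\le1$, this lowers the trace by at least $\frac{\bar\tau}2\operatorname{tr}U_1^2\ge\frac{\bar\tau}2\operatorname{tr}U^2$. Altogether $\operatorname{tr}U$ does not increase.

**Step 3: number of insertions.** Suppose that $M_0\le60C_0N$ insertions have been made. Call an insertion *regular* if $t\langle v_E,A^{-1}v_E\rangle\le1$, with $A$ evaluated just before it.

By the Sherman-Morrison formula, a regular insertion replaces $B$ by a matrix $0\le B_1\le B$ with

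$$\operatorname{tr}B-\operatorname{tr}B_1=\frac{t\,S^2g(E)}{1+t\langle v_E,A^{-1}v_E\rangle}\ge2\tau\operatorname{tr}B^2,\qquad\tau=\frac\varepsilon{16C_0N}.$$

Since $\tau\|B_1\|\le1/2$, raising $\ell$ by $\tau$ increases the trace by at most $2\tau\operatorname{tr}B_1^2\le2\tau\operatorname{tr}B^2$. After a regular insertion, therefore, either $\ell$ rises by at least $\tau$ or the procedure stops. There are at most $2\varepsilon/\tau+1=32C_0N+1$ regular insertions.

To count the others, consider

$$\Delta=\log\det\big(A_0^{-1/2}AA_0^{-1/2}\big).$$

This is the log-determinant of a finite rank perturbation of the identity, and it starts at zero. While $\ell$ rises, $d\Delta/d\ell=-\operatorname{tr}B\ge-N/\varepsilon$, so the total decrease of $\Delta$ is at most $2N$. Each insertion increases $\Delta$ by $\log(1+t\langle v_E,A^{-1}v_E\rangle)$, which exceeds $\log2$ if the insertion is not regular. Moreover $A-A_0\le W$, so (3.9) gives

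$$\Delta\le\operatorname{tr}(A_0^{-1}W)\le\varepsilon^{-1}\sum_it_i\le M_0/4 .$$

Combining the two counts,

$$M_0\le32C_0N+1+\frac{2N+M_0/4}{\log2},$$

and hence $M_0\le51C_0N$.

The procedure therefore stops with $\ell=\varepsilon$. Then $A>0$ gives $\varepsilon\|Pf\|^2\le\|Lf\|^2+\langle Wf,f\rangle$ for $f\in V$. Together with (3.1), this proves (3.7). □

### 3.3 Reduction to few disjoint subdomains

We recall the sparsification theorem of [6, Theorem 3.1]. The form below follows from the isotropic case by a linear change of variables on the span of the vectors.

**Theorem 2** (Batson, Spielman, Srivastava). *Let $y_1,\dots,y_{M_0}\in\mathbb R^n$ and let $n'>n$ be an integer. There exist $\omega_i\ge0$, at most $n'$ of them nonzero, such that*

$$\sum_iy_iy_i^T\le\sum_i\omega_i\,y_iy_i^T\le\left(\frac{\sqrt{n'/n}+1}{\sqrt{n'/n}-1}\right)^2\sum_iy_iy_i^T .$$

**Lemma 2.** *One can retain at most $(1+\beta)N+2$ of the pairs $(E_i,t_i)$ of Proposition 2, in such a way that (3.7) holds with $C\beta^{-4}$ in place of $C$.*

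*Proof.* Let $k=\lfloor\beta N/3\rfloor$ and write $W(f)=\langle Wf,f\rangle$. Let $V'$ be spanned by $V_N$ and by $k$ leading eigenvectors of $QWQ$ on $V_N^\perp$. Denote by $P'$ the projection on $V'$, and set $Q'=I-P'$. Since $\operatorname{tr}W\le M_0$, (3.1) gives

$$W(Q'f)\le\frac{M_0}{k+1}\|Q'f\|^2\le C\beta^{-1}\|Lf\|^2. \tag{3.10}$$

Divide the indices into $k+1$ blocks of size at most $\lceil M_0/(k+1)\rceil\le C/\beta$. For $i$ in block $j$, set

$$y_i=\big(\sqrt{t_i}\,P'v_{E_i},\,e_j\big)\in V'\times\mathbb R^{k+1},$$

where $e_j$ is the $j$-th coordinate vector. Apply Theorem 2 with $n=N+2k+1$ and $n'=N+3k+2\le(1+\beta)N+2$. As $n'/n\ge1+\beta/9$, the factor in that theorem is at most $C\beta^{-2}$.

Testing the upper inequality on $(0,e_j)$ gives $\omega_i\le C\beta^{-3}$ for every $i$. Retain the indices with $\omega_i>0$, and let $\widetilde W(f)$ be the sum of $t_i\langle v_{E_i},f\rangle^2$ over them. Testing the lower inequality on $(P'f,0)$ gives

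$$W(P'f)\le C\beta^{-3}\,\widetilde W(P'f)\le C\beta^{-3}\big(\widetilde W(f)+W(Q'f)\big).$$

With (3.10), this yields $W(f)\le C\beta^{-4}\big(\widetilde W(f)+\|Lf\|^2\big)$. Substitute this bound in (3.7). □

**Proposition 3.** *There exist $M\le(1+\beta)N+2$ disjoint subdomains $D_i$ and weights $w_i>0$ such that, for all $f\in V$ and $\lambda\ge s_{N+1}^{-2}$,*

$$\|f\|^2\le C_\beta\,q(f),\qquad\frac{w_i^2}{\mu(D_i)}\,\bar f(D_i)^2\le C_\beta\,q(f)\quad(i=1,\dots,M), \tag{3.11}$$

*where $C_\beta=C\beta^{-4}\ge1$.*

*Proof.* By scaling and monotonicity in $\lambda$, it is enough to treat $s_{N+1}=\lambda=1$. Take the pairs $(E_i,t_i)$ of Lemma 2, and let $\zeta>0$.

The set $\{f\in V:\|Lf\|\le1\}$ is relatively compact in $L^2(\mu)$. Hence there is a finite measurable partition of $\Omega$ such that every function in this set is within $\zeta$ of a function constant on the cells. We may assume that each $E_i$ is a union of cells.

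In each cell $Z$ choose disjoint subsets of measures $t_i^2\mu(Z)$, one for every $i$ with $Z\subset E_i$. This is possible because $\sum_it_i^2\mathbb I_{E_i}\le1$ and $\mu$ has no atoms. Let $D_i$ be the union of the subsets with index $i$, and set

$$w_i=t_i\,\mu(E_i).$$

The sets $D_i$ are disjoint. Moreover $\mu(D_i)=t_i^2\mu(E_i)$, so $w_i^2/\mu(D_i)=\mu(E_i)$.

A function constant on the cells has the same mean on $D_i$ and on $E_i$. Therefore

$$\sqrt{\mu(E_i)}\,\big|\bar f(D_i)-\bar f(E_i)\big|\le2\zeta\,t_i^{-1}\|Lf\|.$$

For $\zeta$ small enough,

$$\sum_i\mu(E_i)\big(\bar f(D_i)-\bar f(E_i)\big)^2\le\|Lf\|^2,\qquad f\in V.$$

It follows that $\sum_it_i\mu(E_i)\bar f(E_i)^2\le2q(f)$, and Lemma 2 gives the first inequality in (3.11). It also follows that $\mu(E_i)\bar f(D_i)^2\le2\|f\|^2+2\|Lf\|^2$. Together with the first inequality, this gives the second. □

## 4 Properties of the estimator

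### 4.1 Bias and variance

*Proof of Theorem 1.* Use the design of Proposition 3, and let $q(\cdot,\cdot)$ be the bilinear form associated to $q$. The error $e=\hat f-f_0$ satisfies

$$q(e,\phi)=\sum_iw_i\eta_i\,\bar\phi(D_i)-\lambda\langle Lf_0-u,L\phi\rangle,\qquad\phi\in V.$$

Take expectations and choose $\phi=\mathbb Ee$. This gives

$$q(\mathbb Ee)\le\lambda\|Lf_0-u\|^2. \tag{4.1}$$

Let $h_i\in V$ satisfy $q(h_i,\phi)=\bar\phi(D_i)$ for all $\phi$. By (3.11),

$$q(h_i)=\sup_{\phi\ne0}\frac{\bar\phi(D_i)^2}{q(\phi)}\le C_\beta\frac{\mu(D_i)}{w_i^2}.$$

We have $e-\mathbb Ee=\sum_iw_i\eta_ih_i$, and the errors are uncorrelated. Hence

$$\mathbb E\,q(e-\mathbb Ee)=\sigma^2\sum_i\frac{w_i^2}{\mu(D_i)}\,q(h_i)\le C_\beta\sigma^2M. \tag{4.2}$$

The first inequality in (3.11) now gives $\mathbb E\|e\|^2\le C_\beta\lambda\|Lf_0-u\|^2+C_\beta^2\sigma^2M$. Since $M\le4N$, the theorem follows. □

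**Remark 1.** The same proof applies to the penalty $\|(L^*L)^{\alpha/2}f-u\|^2$ for any $\alpha>0$, with $s_j^\alpha$ in place of $s_j$ and $C$ depending on $\alpha$. For self-adjoint $L$ these are the Whittle-Matérn penalties. Lemma 1 is unchanged, and only the bound $\mathcal E(F)\le\delta$ in Proposition 2 needs a new argument. Splitting $F$ at the singular value $\delta/2$ gives $\|(I-R)F\|\le\delta/2+2(2/\delta)^\alpha\sqrt{2\varepsilon}$. It then suffices to decrease $\varepsilon$.

### 4.2 Lower bound for linear measurements

*Proof of Proposition 1.* Subtracting $L^{-1}u$, we take $u=0$. Let $\mathcal M$ be the maximal risk of $\tilde f$, which we may assume finite.

Some $f\in\operatorname{span}\{\varphi_1,\dots,\varphi_{N+1}\}$ of norm $\rho/s_{N+1}$ is orthogonal to all the $\psi_j$. The fields $\pm f$ belong to $\mathcal F_\rho$ and give the same distribution of the data. Hence $\mathcal M\ge\rho^2/s_{N+1}^2$.

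Suppose next that $\|Lf\|\le\Lambda\|f\|$ on a subspace of dimension $n\ge1$. Give $f_0$ independent random coordinates $\pm\theta$ in an orthonormal basis of this subspace, with $\theta=\min\{\sigma,\rho/(\Lambda\sqrt n)\}$. The data (2.3) can be simulated from the $n$ coordinates observed with independent $\mathcal N(0,\sigma^2)$ errors. Each sign is therefore misjudged with probability at least $c_1$, and

$$\mathcal M\ge c_1\min\{\sigma^2n,\ \rho^2/\Lambda^2\}. \tag{4.3}$$

Choose $\Lambda$ so that $c_1\rho^2/\Lambda^2=2\mathcal M$. Then $\Lambda\le s_{N+1}$. The number $k=\#\{j:s_j<\Lambda\}$ satisfies $k\le N$ and $s_{k+1}\ge\Lambda$, and (4.3) forces $c_1\sigma^2k\le\mathcal M$. Thus $r_N\le\sigma^2k+\rho^2/\Lambda^2\le3\mathcal M/c_1$. □

### 4.3 The condition on the transport term

The usual sufficient condition for the well-posedness of (2.1) is $c\ge\frac12\operatorname{div}\mathbf b$. Under this weaker condition Theorem 1 fails, even if the number of subdomains may be an arbitrary function of $N$.

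**Proposition 4.** *Let $N,M\ge1$. There exist $\sigma,\rho>0$ and a uniformly elliptic Dirichlet operator on an interval, with smooth coefficients and $c=\frac12\operatorname{div}\mathbf b>0$, such that $r_N\le17/N$, while every estimator based on $M$ disjoint subdomains with independent Gaussian errors has maximal risk at least $c_1$ on $\mathcal F_\rho$.*

*Proof.* Let $T=8MN^2$, $\sigma=1/N$, $\rho=4/T$ and $u=0$. On $\Omega=(e^{-T},1)$ consider

$$Lf=-T^{-1}(x^2f')'+xf'+f/2 .$$

The isometry $f(x)=x^{-1/2}\phi(\log x)$ transforms $L$ into $-\phi''/T+\phi'+\phi/(4T)$ on $(-T,0)$. By the maximum principle, the Green function with pole $y_0$ lies between $0$ and $\min\{1,e^{T(y-y_0)}\}$. Thus $\sum_js_j^{-2}\le T^2$ and $s_{N+1}^{-2}\le T^2/N$. This gives $r_N\le17/N$.

Let $f$ correspond to $\phi(y)=\sqrt{2/T}\sin(\pi y/T)$. Then $\|f\|=1$ and $\|Lf\|\le\pi^2/T^3+\pi/T+1/(4T)\le\rho$. Since $\int_Dx^{-1/2}dx\le2|D|^{1/2}$ for every $D\subset\Omega$, any $M$ subdomains satisfy

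$$\sum_i|D_i|\,\bar f(D_i)^2\le8M/T=\sigma^2 .$$

Every test between $f$ and $-f$ therefore has average error probability at least $c_1$, and the risk bound follows. □

**Remark 2.** Suppose that Assumption 1 holds for $\mu'=m\mu$ with $1\le m\le\kappa$, while the data and the norms still refer to $\mu$. Then Theorem 1 holds with a constant that also depends on $\kappa$. Indeed, apply Lemma 2 with $\mu'$. In Proposition 3 choose subsets of $\mu$-measure $t_i^2\mu'(Z)/\kappa$ and weights $w_i=t_i\mu'(E_i)$. The $\mu$-means on $D_i$ then approximate the $\mu'$-means on $E_i$. Norms and singular values change by factors of at most $\sqrt\kappa$, so (3.11) follows.

This covers the blood flow operator of [3, Section 1.7], for which $c=0<\operatorname{div}\mathbf b$. There $\mathbf b=-\mathbf K\nabla\log m$, where $m$ is proportional to the radial eigenvalue of $\mathbf K$ raised to the power $5/2$. Hence $Lf=-m^{-1}\operatorname{div}(m\mathbf K\nabla f)$, and one can take $\kappa=2^{5/2}$.

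## 5 Time-dependent areal data

In [3, Chapter 3] the beams stay fixed while the field evolves during a heartbeat. We consider a periodic version of that model, with errors that are white in time.

Let $L$ be self-adjoint and satisfy Assumption 1. The field has period $T$ and satisfies $\int_0^T\|\partial_tf_0+Lf_0\|^2dt\le\rho^2$. A known forcing term can be removed by subtracting its periodic solution. Expand $f_0$ in the orthonormal real trigonometric basis of $L^2(0,T)$, and denote the coefficients by $f_{0,\omega}$, for $\omega\in(2\pi/T)\mathbb Z$. By self-adjointness and periodicity,

$$\int_0^T\|\partial_tf+Lf\|^2dt=\sum_\omega\big(\|Lf_\omega\|^2+\omega^2\|f_\omega\|^2\big). \tag{5.1}$$

Each $f_{0,\omega}$ is observed as in (2.2), or as in (2.3). The subdomains, or the functions $\psi_j$, are the same for all $\omega$, and the errors are independent across $\omega$. The time-dependent SR-PDE estimator solves Problem 1 for each $\omega$, with the corresponding term of (5.1) as penalty. The risk is $\mathbb E\int_0^T\|\hat f-f_0\|^2dt$.

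Let $k(\Lambda)=\#\{j:s_j<\Lambda\}$ and

$$r_{N,T}=\inf_{0<\Lambda\le s_{N+1}}\left(\sigma^2k(\Lambda)(1+T\Lambda)+\frac{\rho^2}{\Lambda^2}\right).$$

**Theorem 3.** *In this self-adjoint periodic model, every estimator based on $N$ fixed linear measurements has maximal risk at least $r_{N,T}/C$. For each $\beta\in(0,1]$ there is a design with at most $(1+\beta)N+2$ fixed disjoint subdomains whose SR-PDE estimator has maximal risk at most $C\beta^{-8}r_{N,T}$.*

*Proof.* Fix $\Lambda\le s_{N+1}$, and set $k=k(\Lambda)$ and $\lambda=\Lambda^{-2}\ge s_{k+1}^{-2}$. If $k=0$, the zero estimator has risk at most $\rho^2/\Lambda^2$. Otherwise use Proposition 3 with $k$ in place of $N$. The quadratic form at frequency $\omega$ satisfies

$$q_\omega(f)=q(f)+\lambda\omega^2\|f\|^2\ge C_\beta^{-1}(1+\lambda\omega^2)\|f\|^2 .$$

The argument for (4.1), summed over $\omega$, bounds the squared bias by $C_\beta\lambda\rho^2$. Since $q_\omega\ge q$, the bound (4.2) holds for each $q_\omega$. The variance is thus at most

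$$C_\beta^2\sigma^2M\sum_\omega(1+\lambda\omega^2)^{-1}\le C\beta^{-8}\sigma^2k\,(1+T\Lambda).$$

Choosing $\Lambda$ nearly optimal proves the upper bound.

For the lower bound, fields constant in time give $\mathcal M\ge\rho^2/s_{N+1}^2$. The modes with $s_j<\Lambda$ and $|\omega|\le\Lambda$ span a space of dimension at least $k(\Lambda)(1+T\Lambda)/C$. On this space (5.1) is at most $2\Lambda^2\int_0^T\|f\|^2dt$. Apply (4.3) and conclude as in Proposition 1. □

## 6 Discussion and future developments

Under Assumption 1, the restriction to means on disjoint sets costs only a numerical factor in the minimax $L^2$ risk, for almost the same number of measurements. The number of subdomains needed to reach a given order of risk is thus determined by the singular values of the operator. The maximum principle is used only in Lemma 1. There it ensures that a nonlinear transform of a slowly varying field is again slowly varying, and so must lie largely in a space of dimension $N$.

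The result is an existence theorem, and it has three limitations. The constants are very large, and we have not tried to optimize them. The weights generally differ from the inverse variances used in [3]. Finally, the sets $D_i$ may be finely interlaced. If overlapping beams can be acquired one after the other with uncorrelated errors, the interlacing is unnecessary: the sets $E_i$ of Lemma 2, with weights $t_i\mu(E_i)$, already satisfy (3.11).

It remains open which operators admit order-optimal designs made of convex beams, and whether a single design can be order-optimal for all signal-to-noise ratios. It is also open whether Theorem 3 holds for strong transport, when the flow carries the field past the fixed beams.
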